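\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\av}[1]{\|#1\|_{\mathrm{av}}}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{ass}[theo]{Attack model}

\begin{document}
\title{Breaking Bilinear Compressive Security\\ with Nearly Linearly Many Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bilinear Compressive Security (BCS) encrypts an $s$-sparse message $x\in\C^n$ as $h*Qx$, where $Q$ is a secret $m\times n$ matrix and $h$ is a sparse filter drawn anew for each message. The filter is meant to let the key outlive the $n$ known plaintexts that break linear compressive encryption. The only attack analyzed so far for Gaussian keys needs many encryptions of each plaintext, and it fails for filters with white covariance.

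We prove that BCS with a Gaussian key and Gaussian filters on a uniformly random support is broken by $n\operatorname{polylog}(n)$ random known plaintexts, each encrypted once. The attack recovers the key exactly, up to a scalar and a cyclic shift that do not affect decryption. It works for every $s\ge2$ and every filter sparsity $\sigma\le m/2$, as soon as $m\ge C\log n$. Up to logarithmic factors, the number of samples is optimal and the running time is that of encrypting the observed messages.

We also show that redesigning the filter cannot help when the messages are sufficiently sparse. If $m\ge\sigma s^2\operatorname{polylog}(n)$, then for every distribution of $\sigma$-sparse filters, a polynomial-time adversary decrypts new ciphertexts to any fixed accuracy.
\end{abstract}

\section{Introduction}

A sparse vector $x\in\C^n$ can be reconstructed from $m\ll n$ random linear measurements $Qx$ by anyone who knows the matrix $Q$. Keeping $Q$ secret therefore turns compressed sensing into a cheap cipher \cite{rachlin}. Its weakness is key reuse: $n$ linearly independent plaintexts and their ciphertexts reveal $Q$.

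\subsection{Bilinear compressive security}

Flinth, Orlicki, Einsele and Wunder \cite{bcs} proposed to remove this weakness by transmitting
$$y=h*Qx,$$
where $h$ is a random $\sigma$-sparse filter that is used once and discarded. The receiver Bob decrypts by sparse blind deconvolution. For Gaussian $Q$ this is known to succeed when $m$ exceeds $s\sigma$ by logarithmic factors \cite{hihtp}. Under further conditions such as spectral flatness, $s+\sigma$ may replace $s\sigma$ \cite{lee}.

The value of the scheme depends on one quantity: the number of messages that can be sent before an efficient eavesdropper Eve is able to decrypt.

\subsection{What is known about key recovery}

The closest work to ours is that of Flinth, Einsele, Kylberg, Orlicki and Wunder \cite{finite}, which extends \cite{bcs}. It gives three pieces of evidence about this quantity.

First, for phase-symmetric filters, at least $n(n-1)/(s(s-1))$ plaintexts are needed to distinguish \emph{all} pairs of keys, even from exact ciphertext distributions. Second, experiments in which Eve is handed each $Qx_k$ up to a phase suggest that a \emph{Gaussian} key is determined by about linearly many plaintexts. Third, a covariance attack estimates $Qx_k$ from repeated encryptions of $x_k$. It needed more than $10^5$ ciphertexts in experiments with $n=50$, and it fails altogether when the covariance of $h$ is a multiple of the identity. (A single-sample attack is also given, but only for keys whose nonzero rows are widely separated.)

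The most natural filter, with independent Gaussian entries on a random support, has such a white covariance. Whether any finite-sample attack exists for these filters is left open in \cite{finite}, as is the number of samples that better attacks would need. In \cite{bcs} it is also asked whether Eve can read messages from partial knowledge of $Q$. We answer these three questions.

\subsection{Related recovery problems}

Repeated encryptions of one plaintext form an instance of multichannel sparse blind deconvolution \cite{wangchi,libresler,qu,shichi}. For general well-conditioned kernels, the guarantees in \cite{qu,shichi} use about $m^5$ and $m^{4.5}$ repetitions. Applied to BCS, such methods would need repetitions of every plaintext, and would return each $Qx_k$ with its own unknown shift and scalar. If the filter is merely a scalar, key recovery is a self-calibration problem \cite{ling,bgpc,kornprobst}. In our setting no plaintext is repeated, the filter may have $m/2$ unknown taps, and each observation involves only $s$ columns of $Q$.

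Several of our tools come from other problems. Spectral initialization, followed by refinement on fresh samples, is familiar from phase retrieval \cite{njs}. Diagonal deletion \cite{cai} and entrywise thresholding \cite{deshpande} are standard in principal component analysis. The fourth-order statistic of Section~\ref{sec:phases} is the one that Aizenbud, Landa and Shkolnisky \cite{mrfa} use for randomly shifted and scaled copies of a single signal. We replace their frequency marching by a dyadic recursion, which amplifies errors only by a factor $O(\log m)$.

\subsection{Contributions}

\begin{itemize}
\item We recover a Gaussian key exactly from $n\operatorname{polylog}(n)$ plaintext--ciphertext pairs, for the white filters that defeat the covariance attack (Theorem~\ref{th:main}). These filters thus extend the lifetime of the key by at most a polylogarithmic factor.
\item As a consequence, we prove the linear recovery threshold observed in \cite{finite}, up to logarithmic factors (Remark~\ref{rem:linear}).
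\item We give a decryption attack that applies to every distribution of $\sigma$-sparse filters once $m\ge\sigma s^2\operatorname{polylog}(n)$ (Theorem~\ref{th:universal}). It also applies to the dense Gaussian filter, for which key retrieval is provably impossible.
\end{itemize}

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:security} states the results. Section~\ref{sec:approx} constructs an approximate key. Sections~\ref{sec:exact} and~\ref{sec:universal} prove the two theorems.

\section{System model}\label{sec:model}

\subsection{Notation}

Coordinates of $\C^m$ are indexed modulo $m$. With $\omega=e^{2\pi\iota/m}$, we put $\widehat v_j=\sum_tv_t\omega^{-jt}$, so that $\widehat{u*v}=\widehat u\odot\widehat v$. The symbols $\odot$ and $\oslash$ denote entrywise multiplication and division. The vector $v_S$ agrees with $v$ on $S$ and vanishes elsewhere. The matrix $e_t*Q$ is $Q$ with every column cyclically shifted by $t$.

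For vectors and matrices alike, $\|\cdot\|_\infty$ is the largest modulus of an entry and $\av{\cdot}$ is the root mean square of the entries. The inner product $\langle\cdot,\cdot\rangle$ is the one inducing $\av{\cdot}$, and is conjugate-linear in its first argument. Parseval's identity reads $\av{\widehat v}=\|v\|_2$. We write $\|\cdot\|$ for the operator norm, $\off(X)$ for $X$ with its diagonal set to zero, and $\clip_R$ for the entrywise projection onto the disc of radius $R$.

Throughout, $n$ is large, $m\le n$ and $L=\log n$. We write $A\lesssim B$ or $A=\Ot(B)$ if $|A|\le L^CB$ for an absolute constant $C$. A quantity is \emph{negligible} if it is eventually smaller than every fixed power of $1/n$, uniformly in the other parameters. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability.

We use the following facts without further comment. Polynomially many such events hold simultaneously w.o.p. By Markov's inequality, such an event remains overwhelming after conditioning on some of the variables, except for a negligible set of their values. All variables whose expectations we take have moments of each fixed order bounded polynomially in $n$, so removing a negligible event changes these expectations negligibly.

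We also use Bernstein's inequality \cite{tropp}. If $\overline X$ is the mean of $r$ independent copies of a Hermitian $d\times d$ matrix $X$ with $\|X\|\le b$ and $\|\Ex X^2\|\le v$, then
\begin{equation}\label{eq:bernstein}
\Prob\big(\|\overline X-\Ex X\|\ge t\big)\le2d\exp\big(-rt^2/(2v+2bt)\big).
\end{equation}
Its scalar form also holds for sampling without replacement \cite[Theorem~4]{hoeffding}.

\subsection{Keys, plaintexts and filters}

The key $Q\in\C^{m\times n}$ has independent $\mathcal{CN}(0,1/m)$ entries. Let $N$ be its columnwise Fourier transform, with rows $q_j^*$. The entries of $N$ are independent $\mathcal{CN}(0,1)$, and encryption takes the form
\begin{equation}\label{eq:model}
\widehat y=\widehat h\odot w,\qquad w=Nx,\qquad w_j=q_j^*x.
\end{equation}

As in the experiments of \cite{finite}, a \emph{random plaintext} has a uniformly random support $T$ of size $s$ and independent complex Gaussian entries on $T$. We assume $2\le s\le n$. Eve can divide a known plaintext and its ciphertext by $\|x\|_2$. We therefore take $x$ to be uniform on the unit sphere of $\C^T$.

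\begin{defi}[White sparse filters]\label{def:filter}
Let $1\le\sigma\le m/2$. In the \emph{fixed-size model}, $S$ is a uniformly random set of $\sigma$ indices. In the \emph{Bernoulli model}, each index belongs to $S$ independently with probability $\sigma/m$. In both models, $h$ vanishes outside $S$ and has independent $\mathcal{CN}(0,1/\sigma)$ entries on $S$.
\end{defi}

Both filters have covariance $I/m$. They satisfy $\Ex|\widehat h_j|^2=1$, and $\|\widehat h\|_\infty\lesssim1$ w.o.p. For $t\ne t'$ we put
$$\vartheta=\Prob(t\notin S\mid t'\in S)\in[1/2,1].$$

\subsection{Adversarial model}

\begin{ass}[One ciphertext per plaintext]
Eve knows the parameters and the filter distribution $\calD$. She observes $M$ pairs $(x_k,h_k*Qx_k)$. The random plaintexts $x_k$, the filters $h_k\sim\calD$ and the key are independent.
\end{ass}

This is the known-plaintext model of \cite{finite} with a single encryption of each plaintext. Eve chooses nothing. Running times count arithmetic operations.

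\section{Security analysis}\label{sec:security}

\subsection{Key recovery}

For $\alpha\ne0$, the matrix $\alpha\,e_t*Q$ is as useful as $Q$, because
$$h*Qx=(\alpha^{-1}e_{-t}*h)*(\alpha\,e_t*Q)x$$
and the new filter is as sparse as $h$. Anyone who holds it can run Bob's decoder.

\begin{theo}\label{th:main}
There is an absolute constant $C$ with the following property. Let $n\ge C$, $C\log n\le m\le n$, $2\le s\le n$ and $1\le\sigma\le m/2$. Let $\calD$ be the fixed-size model, or the Bernoulli model with $\sigma\ge\log^Cn$. From
$$M=\lceil n\log^Cn\rceil$$
pairs, Eve can compute matrices $Q_1,Q_2,\dots$, using at most $mns\log^Cn$ operations for each, such that the following holds with probability at least $1-2/n$. There are a shift $t$ and a scalar $\alpha$ with $1/2\le|\alpha|\le2$ for which
$$\|Q_k-\alpha\,e_t*Q\|_{\mathrm F}\le2^{-k}\|Q\|_{\mathrm F}\qquad\text{for all }k\ge1.$$
\end{theo}

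The number of samples does not depend on the precision. For Bernoulli filters with smaller $\sigma$, Proposition~\ref{prop:approx} still gives any fixed accuracy from $\Ot(n)$ pairs.

\begin{rem}
The number of samples is optimal up to the logarithmic factor. If $M\le n/2$, the restriction of $Q$ to the orthogonal complement of the plaintexts is a Gaussian vector of dimension at least $mn/2$, independent of all that Eve sees. Hence, w.o.p., every shifted multiple of her output is at distance at least $0.7\|Q\|_{\mathrm F}$ from $Q$. As for the running time, Alice herself spends about $Mms$ operations on the products $Qx_k$.
\end{rem}

\begin{rem}\label{rem:linear}
If Eve is given each $Qx_k$ up to a phase, she can simulate ciphertexts by drawing her own filters. Theorem~\ref{th:main} then yields $\alpha\,e_t*Q$, and comparison with $Qx_1$ determines $t$ and $|\alpha|$ almost surely. So the idealized problem of \cite{finite} is solved by $\Ot(n)$ random plaintexts for every $s\ge2$. The lower bound of order $(n/s)^2$ is not contradicted, since it concerns the worst pair of keys.
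\end{rem}

\subsection{Arbitrary filters}

One might hope to save the scheme by choosing $\calD$ more cleverly. Call $h\ne0$ \emph{$\mu$-flat} if $\|\widehat h\|_\infty^2\le\mu\|h\|_2^2$. By the Cauchy--Schwarz inequality, every nonzero $\sigma$-sparse filter is $\sigma$-flat.

\begin{theo}\label{th:universal}
There is an absolute constant $C$ with the following property. Let $\calD$ be any distribution of $\mu$-flat filters, let $n\ge C$ and $0<\delta<1$, and suppose that
$$m\ge\mu s^2\delta^{-2}\log^Cn,\qquad M\ge n\mu s^2\delta^{-3}\log^Cn.$$
Let $x^\star$ be any $s$-sparse unit vector, fixed before the key is drawn. Given the $M$ pairs and one new encryption of $x^\star$, Eve can compute in polynomial time a vector $\widetilde x$ such that
$$\min_{|\theta|=1}\|\widetilde x-\theta x^\star\|_2\le\delta$$
with probability at least $1-\delta$.
\end{theo}

No symmetry or moment condition is imposed on $\calD$, and the taps may depend on each other arbitrarily. The remaining phase is an ambiguity that Bob faces too.

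\begin{rem}
It suffices that $h$ is $\mu$-flat w.o.p., since only polynomially many filters are used. The dense standard Gaussian filter is therefore covered, with $\mu=2\log^2n$. For this filter, \cite{bcs,finite} prove that no set of plaintexts retrieves the key. Theorem~\ref{th:universal} shows that Eve can read the messages nonetheless.
\end{rem}

\subsection{Preliminaries}

We collect some facts about random plaintexts and keys. Write $\Prob_a$ and $\Ex_a$ for conditioning on $a\in T$. Since $\Ex xx^*=I/n$, every $E\in\C^{m\times n}$ satisfies $\Ex\av{Ex}^2=\av E^2$.

\begin{lem}\label{lem:plain}
Fix $z\in\C^n$. Then $|z^*x|\le L\|z_T\|_2/\sqrt s\le L\|z\|_\infty$ w.o.p. Moreover, for every $a$ and $t>0$,
$$\Prob_a(|z^*x|^2\le t)\le\frac4n\sum_{b=1}^n\frac t{t+|z_b|^2}.$$
\end{lem}

\begin{proof}
Given $T$ with $z_T\neq0$, the ratio $|z^*x|^2/\|z_T\|_2^2$ exceeds $u\in[0,1]$ with probability $(1-u)^{s-1}$. This proves the first claim. Let $A$ be the average of $|z_b|^2$ over $b\in T\setminus\{a\}$. The same formula gives
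$$\Prob(|z^*x|^2\le t\mid T)\le\min(1,t/A)\le2t/(t+A).$$
The last expression is convex in $A$. Apply Jensen's inequality and average over $T$.
\end{proof}

The attack divides by the entries of $N'x$, for estimates $N'$ of $N$. For small $s$, this is only safe if $N'$ has few small entries.

\begin{defi}[Spread matrices]
A vector in $\C^d$ is \emph{$c$-spread} if its $i$th smallest modulus is at least $c\sqrt{i/d}$ whenever $L^2\le i\le d$. An $m\times n$ matrix is $c$-spread if each of its rows is, and so is the vector of all its $mn$ entries. We put $c_0=10^{-4}$.
\end{defi}

\begin{lem}\label{lem:spread}
\begin{enumerate}[(a)]
\item Let $N'$ be $c_0$-spread and $w'=N'x$. For all $a$ and $j$,
$$\Prob_a(|w_j'|^2\le t)\le8L^2t\ \ \text{ if }t\ge\tfrac1n,\qquad\frac1m\sum_i\Prob_a(|w_i'|^2\le t)\le8L^2t\ \ \text{ if }t\ge\tfrac1{mn}.$$
\item From any $N'$ one can compute, by sorting, a $c_0$-spread matrix $\calR(N')$ with the following property. Its distance to any $0.4$-spread matrix is at most $1.001$ times that of $N'$, both in $\av\cdot$ and in $\|\cdot\|_\infty$.
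\end{enumerate}
\end{lem}

\begin{proof}
(a) If $z\in\C^d$ is $c_0$-spread, $d\le n^2$ and $t\ge1/d$, then
$$\frac1d\sum_i\frac1{t+|z_i|^2}\le L^2+c_0^{-2}\sum_{i\le d}\frac1i\le2L^2.$$
Insert this into Lemma~\ref{lem:plain}, with $d=n$ and $d=mn$.

(b) Given $z'\in\C^d$, raise its $i$th smallest modulus to $c_0\sqrt{i/d}$ wherever it is smaller, keeping the phases. The result is $c_0$-spread if this is done for all $i\ge L^2$. If $z$ is $0.4$-spread, the $i$th change is at most $c_0/(0.4-c_0)=1/3999$ times the difference between the $i$th smallest moduli of $z$ and $z'$. Passing to sorted moduli does not increase $\ell_2$ or $\ell_\infty$ distances. So the distance to $z$ grows by a factor of at most $1+1/3999$. Apply this operation to the whole matrix and then to each row. The second step preserves the outcome of the first, since it only raises moduli.
\end{proof}

\begin{lem}\label{lem:key}
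Let $m\ge CL$ with $C$ large. With probability at least $1-1/n$, the key is \emph{typical}, meaning that
\begin{itemize}
\item[(K1)] $\|N\|_\infty\le L$, and $|\av{q_j}^2-1|\le L/\sqrt n$ for all $j$;
\item[(K2)] $N$ is $\frac12$-spread and $\|N\|\le3\sqrt n$;
\item[(K3)] $\av{Ne_a}^2\le1.01$ for all $a$, and $\Prob_x(\av{Nx}^2<0.99)\le n^{-2}$.
\end{itemize}
Properties (K1) and (K2) hold w.o.p.
\end{lem}

\begin{proof}
Property (K1) and the bound on $\|N\|$ are standard Gaussian estimates. The $i$th smallest of $d$ standard complex Gaussian moduli is below $\frac12\sqrt{i/d}$ with probability at most $\binom di(i/(4d))^i\le(e/4)^i$. This gives (K2). For a fixed unit vector $x$, the probability that $|\av{Nx}^2-1|>0.01$ is at most $2e^{-cm}\le n^{-5}$. A union bound and Markov's inequality give (K3).
\end{proof}

Typicality is preserved when the rows of $N$ are multiplied by unit scalars. In Sections~\ref{sec:approx} and~\ref{sec:exact}, the key is fixed and typical.

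\section{Learning the key approximately}\label{sec:approx}

By \eqref{eq:model}, $|\widehat y_j|^2$ is a phaseless measurement of the row $q_j$, in which the filter acts only as multiplicative noise. Eve can therefore learn each row up to a phase, without ever isolating a codeword $Qx_k$. She then aligns the $m$ phases by means of fourth moments.

\subsection{A spectral estimator}

Both steps rest on the following lemma.

\begin{lem}\label{lem:spectral}
Let $2\le d\le n$, $n^{-1/2}\le\epsilon\le1$ and $1\le B\le n^3$. Let $q\in\C^d$ satisfy $\|q\|_\infty\le L$ and $|\av q^2-1|\le L/\sqrt n$. Let $X$ be a random Hermitian matrix with $\Ex X=qq^*/d+\Delta$. Suppose that, for every fixed $z$ with $\|z\|_\infty\le L$ and every index $a$,
\begin{enumerate}[(i)]
\item $\|\Delta\|\lesssim\epsilon$ and $|(\Delta z)_a|\lesssim\epsilon$;
\item $\|X\|\lesssim B$ and $|(Xz)_a|\lesssim B$ w.o.p.;
\item $\|\Ex X^2\|\lesssim B$ and $\Ex|(Xz)_a|^2\lesssim B$.
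\end{enumerate}
Then $2\lceil B/\epsilon^2\rceil$ independent copies of $X$ yield a vector $\widetilde q$ with $\min_{|\theta|=1}\|\widetilde q-\theta q\|_\infty\lesssim\epsilon$ w.o.p.
\end{lem}

\begin{proof}
Let $X_1$ and $X_2$ be the means of the two halves of the sample. Truncation and \eqref{eq:bernstein} give $\|X_1-qq^*/d\|\lesssim\epsilon$ w.o.p. The leading eigenpair of $X_1$ provides a best positive semidefinite approximation $z_0z_0^*/d$ of rank at most one. Thus $\|z_0z_0^*-qq^*\|_{\mathrm F}\lesssim\epsilon d$. Expanding both sides shows that
$$\|z_0z_0^*-qq^*\|_{\mathrm F}^2\ge\tfrac12\|q\|_2^2\min_{|\theta|=1}\|z_0-\theta q\|_2^2.$$
Hence $z=\clip_L(z_0)$ satisfies $\av{z-\theta q}\lesssim\epsilon$ for some unit scalar $\theta$, and so $q^*z/d=\theta+\Ot(\epsilon)$.

Put $\widetilde q=X_2z$. As $X_2$ is independent of $z$, the scalar Bernstein inequality gives, w.o.p. for every $a$,
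$$\widetilde q_a=q_a\,q^*z/d+(\Delta z)_a+\Ot(\epsilon)=\theta q_a+\Ot(\epsilon).\qedhere$$
\end{proof}

\subsection{The rows}

Let $x^{(a)}$ be $x$ with the sign of its $a$th entry reversed. The bias $f$ in the next lemma is needed only for Theorem~\ref{th:universal}.

\begin{lem}\label{lem:rows}
Let $q$ be one of the vectors $q_j$ of a key satisfying (K1). Let $n^{-1/2}\le\epsilon\le1$ and $1\le K\le n^2$. Let $Z\ge0$ be a random variable with $\Ex[Z\mid x]=|q^*x|^2+f(x)$. Suppose that w.o.p.
$$Z\lesssim K,\qquad|f(x)|\lesssim\epsilon,\qquad|f(x)-f(x^{(a)})|\lesssim\epsilon(|x_a|+1/n)\quad\text{for all }a.$$
Then $2\lceil nK/\epsilon^2\rceil$ independent copies of $(x,Z)$ yield $\widetilde q$ with $\min_{|\theta|=1}\|\widetilde q-\theta q\|_\infty\lesssim\epsilon$ w.o.p.
\end{lem}

\begin{proof}
Put $\Gamma=(n-1)(s+1)/(s-1)\le3n$ and $X=\Gamma Z\off(xx^*)$. For $a\ne b$, the independent uniform phases of the entries of $x$ give
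$$\Ex\big[|q^*x|^2x_a\overline{x_b}\big]=q_a\overline{q_b}\,\Ex\big[|x_a|^2|x_b|^2\big]=\frac{q_a\overline{q_b}}{\Gamma n}.$$
Therefore $\Ex X=qq^*/n+\Delta$, with
$$\Delta=-\Diag(|q_a|^2)/n+\Gamma\,\Ex[f(x)\off(xx^*)].$$

We check Lemma~\ref{lem:spectral} with $B=nK$. The matrix $\off(xx^*)$ is the difference of two positive semidefinite matrices, each with norm at most $1$ and expectation $I/n$. This gives $\|\Delta\|\lesssim\epsilon$, and $\|X\|\lesssim nK$ w.o.p. It also gives $\Ex\off(xx^*)^2\preceq4I/n$. Since $\Ex[Z^2\mid x]\lesssim K$ w.o.p., we obtain $\|\Ex X^2\|\lesssim nK$.

Next, $(Xz)_a=\Gamma Zx_a\zeta$, where $\zeta=\sum_{b\ne a}\overline{x_b}z_b$. By Lemma~\ref{lem:plain}, $|\zeta|\lesssim1$ w.o.p. Together with $\Ex|x_a|^2=1/n$, this proves the remaining parts of (ii) and (iii). Finally, $x^{(a)}$ has the same law and the same $\zeta$ as $x$. Hence
$$\Gamma\,\Ex[f(x)x_a\zeta]=\tfrac12\Gamma\,\Ex\big[(f(x)-f(x^{(a)}))x_a\zeta\big]=\Ot(\epsilon),$$
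which completes (i).
\end{proof}

\subsection{The phases}\label{sec:phases}

\begin{prop}\label{prop:approx}
Let $\calD$ be either model of Definition~\ref{def:filter}, and let $n^{-1/2}\le\epsilon\le1$. From $4\lceil n/\epsilon^2\rceil$ pairs, Eve can compute a matrix $N^{\mathrm{init}}$ such that w.o.p., for some shift $t$ and unit scalar $\theta$,
$$\|N^{\mathrm{init}}-\theta\Diag(\omega^{jt})N\|_\infty\lesssim\epsilon.$$
\end{prop}

\begin{proof}
Apply Lemma~\ref{lem:rows} to every row, using the first half of the pairs, with $Z=|\widehat y_j|^2$, $f=0$ and $K=1$. This gives $\widetilde N$ with $\|N-\Diag(\gamma)\widetilde N\|_\infty\lesssim\epsilon$ for unknown unit scalars $\gamma_j$. After multiplying $N$ by a unit scalar, we may assume $\gamma_0=1$. From now on we condition on $\widetilde N$ and use the other pairs.

\emph{Step 1: removing the plaintext.} Let $\widetilde w=\widetilde Nx$. By Lemma~\ref{lem:plain}, there is a known $\lambda$ with $\epsilon\le\lambda\lesssim\epsilon$ such that $|w_j-\gamma_j\widetilde w_j|\le\lambda$ w.o.p. Eve forms
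$$\chi_j=\frac{\widehat y_j\overline{\widetilde w_j}}{|\widetilde w_j|^2+\lambda^2}=\widehat h_j\rho_j,\qquad\rho_j=\frac{w_j\overline{\widetilde w_j}}{|\widetilde w_j|^2+\lambda^2}.$$
The factor $\rho_j$ depends only on $x$, and w.o.p.
$$|\rho_j-\gamma_j|\le\frac{\lambda|\widetilde w_j|+\lambda^2}{|\widetilde w_j|^2+\lambda^2}\le\frac{2\lambda}{|\widetilde w_j|+\lambda}\le2\min(1,\lambda/|w_j|).$$
By Lemma~\ref{lem:spread}(a), averaged over $a$,
$$\Ex\min(1,\lambda/|w_j|)\le\int_0^1\min(1,8L^2\lambda^2/u^2)\,du\lesssim\lambda.$$
So $|\rho_j|\le3$ w.o.p., and $\Ex|\rho_j-\gamma_j|\lesssim\epsilon$.

\emph{Step 2: phase differences.} Fix $d$ with $0<d<m$, and let $p_2=\Prob(t,t'\in S)$ for $t\ne t'$. Note that $p_2\le(\sigma/m)^2$. The moment $\Ex[h_{t_1}\overline{h_{t_2}}\,\overline{h_{t_3}}h_{t_4}]$ vanishes unless $\{t_1,t_4\}=\{t_2,t_3\}$. Hence
\begin{align*}
\Ex\big[\widehat h_{i+d}\overline{\widehat h_i}\;\overline{\widehat h_{j+d}}\widehat h_j\big]&=\frac2\sigma+\frac{p_2}{\sigma^2}\sum_{t\ne t'}\big(\omega^{-d(t-t')}+\omega^{-(i-j)(t-t')}\big)\\
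&=\kappa+\kappa'1_{i=j},
\end{align*}
where $\kappa=2\vartheta/\sigma\ge2/m$ and $\kappa'=m^2p_2/\sigma^2\le1$.

Put $V_j=\chi_{j+d}\overline{\chi_j}$ and $\psi_j=\gamma_{j+d}\overline{\gamma_j}$. By Step~1 and the independence of $h$ and $x$,
$$\Ex[V_i\overline{V_j}]=(\kappa+\kappa'1_{i=j})\big(\psi_i\overline{\psi_j}+\Ot(\epsilon)\big).$$
Thus $X=(VV^*-\kappa'I)/(\kappa m)$ has mean $\psi\psi^*/m+\Delta$, where every row of $\Delta$ has $\ell_1$-norm $\Ot(\epsilon)$. This is condition (i) of Lemma~\ref{lem:spectral}. Condition (ii) holds with $B=m$, because $\|V\|_\infty\lesssim1$ w.o.p. For (iii), use $\|\Ex VV^*\|\lesssim\kappa m$ together with
$$X^2\preceq\frac{2\|V\|_2^2VV^*+2I}{(\kappa m)^2},\qquad|(Xz)_j|^2\le\frac{2|V_j|^2|V^*z|^2+2L^2}{(\kappa m)^2}.$$

Eve therefore learns $\psi$ up to a unit scalar, with entrywise error $\Ot(\epsilon)$. She normalizes the entries to modulus one and divides by the zeroth entry. This gives unit scalars
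$$\Omega_d(j)=\gamma_{j+d}\overline{\gamma_j}\,\overline{\gamma_d}\;e^{\iota\Ot(\epsilon)}.$$
She does this for every power of two $d<m$.

\emph{Step 3: dyadic recursion.} Put $\widetilde\gamma_1=1$. For $j=2,\dots,m$, let $d$ be the largest power of two smaller than $j$, and put
$$\widetilde\gamma_j=\widetilde\gamma_d\,\widetilde\gamma_{j-d}\,\Omega_d(j-d).$$
Inductively, $\widetilde\gamma_j=\gamma_je^{\iota\phi_j}$ for real numbers that satisfy
$$\phi_j=\phi_d+\phi_{j-d}+\epsilon_j,\qquad|\epsilon_j|\le\bar\epsilon\lesssim\epsilon.$$
Let $2^k\le m<2^{k+1}$, $\beta=\phi_{2^k}/2^k$ and $\tau_j=\phi_j-\beta j$. The $\tau_j$ obey the same recursion, and $\tau_{2^k}=0$. Reading $\tau_{2d}=2\tau_d+\epsilon_{2d}$ downwards gives $|\tau_d|\le\bar\epsilon$ for all powers of two $d\le m$. Induction on the number of ones in the binary expansion of $j$ then gives $|\tau_j|\le2(k+1)\bar\epsilon$ for all $j$.

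Since $\gamma_m=\gamma_0=1$, we have $\widetilde\gamma_m=e^{\iota(\beta m+\tau_m)}$. Eve picks any real $\beta'$ with $e^{\iota\beta'm}=\widetilde\gamma_m$. Then $\beta-\beta'=(2\pi t-\tau_m)/m$ for an integer $t$, and so
$$\widetilde\gamma_je^{-\iota\beta'j}=\gamma_j\omega^{jt}+\Ot(\epsilon),\qquad1\le j\le m.$$
The matrix $N^{\mathrm{init}}=\Diag(\widetilde\gamma_je^{-\iota\beta'j})\widetilde N$ has the required property.
\end{proof}

\section{Proof of Theorem \ref{th:main}}\label{sec:exact}

We rename the matrix $\theta\Diag(\omega^{jt})N$ of Proposition~\ref{prop:approx} as $N$. Since $\calD$ is invariant under shifts and unit scalars, the unused pairs are independent encryptions under this key. It remains to turn a small error into zero error. For this we construct a correction whose noise shrinks together with the error.

\subsection{The correction}

For $\epsilon\le L^{-2}$, call $N'$ \emph{$\epsilon$-admissible} if it is $c_0$-spread and $\|N'-N\|_\infty\le\epsilon$. We decompose
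$$N'=\alpha N-E',\qquad\langle N,E'\rangle=0.$$
By (K1), an admissible matrix has $|\alpha-1|\le2\epsilon$ and $\|E'\|_\infty\lesssim\epsilon$.

Let $\sigma'=\sigma$ in the fixed-size model and $\sigma'=\lceil\sigma+L\sqrt\sigma\rceil$ in the Bernoulli model. Given $N'$ and a pair $(x,y)$, Eve computes $w'=N'x$. She \emph{accepts} the pair on the event
$$A=\Big\{\frac1m\sum_j|w_j'|^{-2}\le L^6\Big\}.$$
For an accepted pair she defines $v$ by $\widehat v=\widehat y\oslash w'$, and lets $\widetilde S$ be the positions of the $\sigma'$ largest moduli in $v$. With $P$ the orthogonal projection onto $(w')^\perp$, she sets
\begin{equation}\label{eq:g}
g=P\Big(\widehat{v_{\widetilde S^c}}\odot\clip_{L^4}\big(w'\odot\overline{\widehat{v_{\widetilde S}}}\big)\Big),\qquad G=n\,gx^*.
\end{equation}
For a rejected pair, $g=0$ and $G=0$.

The idea is that $v$ estimates the filter. A wrong key leaks energy outside the support of the filter, and correlating the leak with the filter reveals the error. To make this precise, put $h'=h/\alpha$. For any matrix $E$, define on $A$
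\begin{equation}\label{eq:g0}
\widehat\xi=Ex\oslash w',\qquad u=h'*\xi,\qquad g^\circ(E)=P\big(\widehat{u_{S^c}}\odot w'\odot\overline{\widehat{h'}}\big).
\end{equation}
Put $g^\circ(E)=0$ outside $A$, and $G^\circ(E)=n\,g^\circ(E)x^*$. These are linear in $E$. For the actual error $E=E'$, we have $\widehat y=\widehat{h'}\odot(w'+E'x)$, and hence
\begin{equation}\label{eq:v}
v=h'+u.
\end{equation}

Two facts relate vectors to matrices. For any random vector $g$,
\begin{equation}\label{eq:lift}
\av{n\,gx^*}^2=n\av g^2,\qquad\av{\Ex[n\,gx^*]}^2\le\Ex\av g^2.
\end{equation}
The second follows from $\langle E,n\,gx^*\rangle=\langle Ex,g\rangle$ and the Cauchy--Schwarz inequality.

\begin{lem}\label{lem:linear}
Let $N'$ be $\epsilon$-admissible. Every fixed $E$ with $\langle N,E\rangle=0$ satisfies
\begin{enumerate}[(a)]
\item $\Ex[1_A\|\xi\|_2^2]\lesssim\av E^2$ and $\Ex\av{G^\circ(E)}^2\lesssim n\av E^2$;
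\item $\av{E-\frac12\Ex G^\circ(E)}\le0.97\av E$.
\end{enumerate}
\end{lem}

\begin{proof}
By Lemma~\ref{lem:plain}, $|(Ex)_j|^2\le L^2s^{-1}\sum_{a\in T}|E_{ja}|^2$ w.o.p. Also, $|(Ex)_j|^2\le n\av{E_{j,:}}^2$ always. So every random variable $0\le Y\le n^2$ satisfies
\begin{equation}\label{eq:bias}
\Ex\big[|(Ex)_j|^2Y\big]\le\big(L^2\max_a\Ex_aY+1/n\big)\av{E_{j,:}}^2.
\end{equation}

(a) On $A$ we have $|w_j'|^{-2}\le L^6\min(|w_j'|^{-2},n)$. Integrating the first bound of Lemma~\ref{lem:spread}(a) gives $\Ex_a\min(|w_j'|^{-2},n)\le1+8L^3$. Now \eqref{eq:bias} with $Y=1_A|w_j'|^{-2}$ proves the first claim. For the second, note that on $A$
$$\av{g^\circ(E)}\le\|w'\|_\infty\|\widehat{h'}\|_\infty^2\|\xi\|_2.$$
Here $h'$ is independent of $x$, and $\Ex\|\widehat{h'}\|_\infty^4\lesssim1$. Moreover $\|w'\|_\infty\le2L^2$ w.o.p., and the exceptional event contributes a negligible multiple of $\av E^2$. Apply \eqref{eq:lift}.

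(b) Fix an accepted $x$. Averaging over the filter,
\begin{align*}
\Ex_h\big[(\widehat{u_{S^c}})_j\overline{\widehat{h'}_j}\big]&=\sum_{t\ne t'}\frac{\Prob(t\notin S,\ t'\in S)}{|\alpha|^2\sigma}\,\xi_{t-t'}\,\omega^{-j(t-t')}\\
&=\vartheta|\alpha|^{-2}(\widehat\xi_j-\xi_0).
\end{align*}
Since $w'\odot\widehat\xi=Ex$ and $Pw'=0$, it follows that
$$\Ex G^\circ(E)=\vartheta|\alpha|^{-2}\calA E,\qquad\calA E=n\,\Ex[1_APExx^*].$$
The identity $\langle E_1,\calA E_2\rangle=\Ex[1_A\langle E_1x,PE_2x\rangle]$ shows that $\calA$ is self-adjoint, with $0\preceq\calA\preceq I$. We claim that
\begin{equation}\label{eq:gap}
\langle E,\calA E\rangle\ge\tfrac14\av E^2.
\end{equation}
Given this, $c=\vartheta/(2|\alpha|^2)\in[0.245,1]$ satisfies
$$\av{E-c\calA E}^2\le\av E^2-c\langle E,\calA E\rangle\le0.94\av E^2,$$
which proves (b).

To prove \eqref{eq:gap}, write
\begin{equation}\label{eq:split}
\langle E,\calA E\rangle=\av E^2-\Ex\big[1_{A^c}\av{Ex}^2\big]-\Ex\Big[1_A\frac{|\langle w',Ex\rangle|^2}{\av{w'}^2}\Big].
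\end{equation}
The second bound of Lemma~\ref{lem:spread}(a) gives
$$\Prob_a\Big(\min_j|w_j'|^2\le\frac1{mn}\Big)\le\frac{8L^2}n,\qquad\Ex_a\frac1m\sum_j\min(|w_j'|^{-2},mn)\le1+16L^3.$$
Hence $\Prob_a(A^c)=O(L^{-3})$. By \eqref{eq:bias}, the first expectation in \eqref{eq:split} is $o(1)\av E^2$.

For the second expectation, we have $\av{w'-w}\le1/L$ w.o.p., and $\av{Ex}^2\le n\av E^2$ always. By (K3), this expectation is therefore at most
$$\big(\tfrac1{0.99}+o(1)\big)\,\Ex|\langle w,Ex\rangle|^2+o(1)\av E^2.$$
Now $\langle w,Ex\rangle=x^*Hx$, where $H=N^*E/m$ has trace zero. Let $H_T$ be its principal submatrix on $T$. The fourth moments of the complex unit sphere give
$$\Ex|x^*Hx|^2=\frac{\Ex|\tr H_T|^2+\Ex\|H_T\|_{\mathrm F}^2}{s(s+1)}\le\frac2{(s+1)n}\sum_a|H_{aa}|^2+\frac{\|H\|_{\mathrm F}^2}{n(n-1)}.$$
Here we used that $\tr H=0$ implies $\sum_{a\ne b}H_{aa}\overline{H_{bb}}\le0$. By (K3), $|H_{aa}|^2\le1.01\av{Ee_a}^2$. By (K2), $\|H\|_{\mathrm F}^2\le9n^2\av E^2/m$. As $s\ge2$,
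$$\Ex|x^*Hx|^2\le\Big(\frac{2.02}3+\frac{18}m\Big)\av E^2.$$
Since $m\ge CL$, the second expectation in \eqref{eq:split} is at most $0.7\av E^2$ for large $n$. This proves \eqref{eq:gap}.
\end{proof}

Eve does not know $S$, and small Gaussian taps do get misclassified. The next lemma shows that this has only a lower-order effect. Put $\varsigma=0$ in the fixed-size model. In the Bernoulli model, put $\varsigma=\sigma^{-1/2}$ and assume $\sigma\ge L^3$.

\begin{lem}\label{lem:remainder}
If $N'$ is $\epsilon$-admissible, then, up to a negligible additive term,
$$\Ex\av{g-g^\circ(E')}^2\lesssim(\epsilon^2+\varsigma)\av{E'}^2.$$
\end{lem}

\begin{proof}
Take $E=E'$ in \eqref{eq:g0}. By Lemma~\ref{lem:plain}, we may fix an accepted $x$ with $\|w'\|_\infty\le2L^2$ and $\|E'x\|_\infty\lesssim\epsilon$. Acceptance gives $\|\xi\|_2\le L^3\|E'x\|_\infty\lesssim\epsilon$. The vector $\xi$ is now fixed, and only $h$ is random. W.o.p. we have $\|\widehat{h'}\|_\infty\le2L$, $|S|\le2\sigma$ and $0\le\sigma'-|S|\lesssim\varsigma\sigma$.

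\emph{Step 1: the support error.} By \eqref{eq:v},
$$e:=v_{\widetilde S^c}-u_{S^c}=v_{S\setminus\widetilde S}-u_{\widetilde S\setminus S}.$$
Given $S$, each $u_t$ is Gaussian with variance at most $\|\xi\|_2^2/(|\alpha|^2\sigma)$. So $\|u\|_\infty\le U:=2L\|\xi\|_2/\sqrt\sigma$ w.o.p.

If $t\in S\setminus\widetilde S$, then $\widetilde S$ contains an index outside $S$. Hence $|v_t|\le U$ and $|h_t'|\le2U$. Consequently
$$\|e\|_2^2\le U^2\big(2\,\#\{t\in S:|h_t'|\le2U\}+\sigma'-|S|\big).$$
The expected number of such taps is at most $4|\alpha|^2U^2\sigma^2\lesssim\sigma\epsilon^2$. Up to a negligible term, we obtain
\begin{equation}\label{eq:e}
\Ex_h\|e\|_2^2\lesssim(\epsilon^2+\varsigma)\|\xi\|_2^2.
\end{equation}

\emph{Step 2: a pointwise bound on the leak.} Fix $j$. We have
$$(\widehat{u_{S^c}})_j=\sum_{t'\in S}h'_{t'}\omega^{-jt'}c_{t'},\qquad c_{t'}=\widehat\xi_j-\sum_{t\in S}\xi_{t-t'}\omega^{-j(t-t')}.$$
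Bernstein's inequality for the random set $S$ gives $c_{t'}=(1-\sigma/m)\widehat\xi_j+\Ot(\|\xi\|_2)$, w.o.p. for all $m$ indices $t'$. Given $S$, the first sum is Gaussian. It is therefore $\Ot(|\widehat\xi_j|+\|\xi\|_2)$ w.o.p. Although $\widehat\xi_j$ may be large, $w_j'\widehat\xi_j=(E'x)_j$ is small. Thus, w.o.p.,
\begin{equation}\label{eq:leak}
\|w'\odot\widehat{u_{S^c}}\|_\infty\lesssim\epsilon.
\end{equation}

\emph{Step 3: comparison.} Let $f$ be the clipped vector in \eqref{eq:g}, and let $f^\circ=w'\odot\overline{\widehat{h'}}$. We have $\|f^\circ\|_\infty\le L^4$ and $v_{\widetilde S}=h'+u_S-e$. Since clipping is nonexpansive, $|f_j-f_j^\circ|\le|w_j'|\,|(\widehat{u_S}-\widehat e)_j|$. Moreover,
$$g-g^\circ(E')=P\big(\widehat e\odot f+\widehat{u_{S^c}}\odot(f-f^\circ)\big).$$
By \eqref{eq:leak} and $\|u\|_2\le2L\|\xi\|_2$, w.o.p.
$$\av{g-g^\circ(E')}\lesssim\|e\|_2+\epsilon\|\xi\|_2.$$
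Square, take expectations, and use \eqref{eq:e} and Lemma~\ref{lem:linear}(a).
\end{proof}

\subsection{Contraction with fresh samples}

Let $\eta_0=L^{-C_0}$ and $\epsilon=L^3\eta_0$. A \emph{batch} consists of $\lceil nL^{C_0}\rceil$ pairs. We take the absolute constant $C_0$ large, and in the Bernoulli model we assume $\sigma\ge L^{C_0}$. The exponents hidden in Lemmas~\ref{lem:linear} and~\ref{lem:remainder} do not depend on $C_0$.

\begin{prop}\label{prop:fresh}
For every fixed $C_1$, Eve can use $\Ot(n)$ pairs to compute, w.o.p., an $\epsilon$-admissible matrix $N^\sharp=\alpha^\sharp N-E^\sharp$ with $\av{E^\sharp}\le n^{-C_1}$.
\end{prop}

\begin{proof}
We first describe one round. Let $N'$ be $\epsilon$-admissible, and let $\av{E'}\le\eta$ for a known $\eta\ge n^{-C_1}$. For large $C_0$, the two lemmas and \eqref{eq:lift} give
$$\av{\Ex G-\Ex G^\circ(E')}\le0.001\eta,\qquad\Ex\av G^2\lesssim n\eta^2.$$
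By Chebyshev's inequality, the mean of $G$ over a fresh batch is within $0.001\eta$ of $\Ex G$ with probability at least $0.9$.

We amplify this by the usual median argument \cite{hsu}. Among $\lceil L^2\rceil$ independent batch means, w.o.p. more than half are this accurate. Eve selects a batch mean $\overline G$ that is within $0.002\eta$ of more than half of them. It is then within $0.003\eta$ of $\Ex G$. By Lemma~\ref{lem:linear}(b),
\begin{equation}\label{eq:round}
\av{N'+\tfrac12\overline G-\alpha N}\le0.98\eta.
\end{equation}

Proposition~\ref{prop:approx} provides $N^{\mathrm{init}}$ with $\|N^{\mathrm{init}}-N\|_\infty\le\eta_0/2$ from $\Ot(n)$ pairs. Let $\Pi_{\mathcal B}$ be the entrywise projection onto the convex set
$$\mathcal B=\{N':\|N'-N^{\mathrm{init}}\|_\infty\le L^2\eta_0\}.$$
With $\eta_i=0.99^i\eta_0$, Eve iterates
$$N_0=\calR(N^{\mathrm{init}}),\qquad N_{i+1}=\calR\big(\Pi_{\mathcal B}(N_i+\tfrac12\overline G_i)\big),$$
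where $\overline G_i$ comes from a round with $N'=N_i$ and $\eta=\eta_i$.

Write $N_i=\alpha_iN-E_i$. We show by induction that $N_i$ is $\epsilon$-admissible and that
$$\av{E_i}\le\eta_i,\qquad|\alpha_i-1|\le2(\eta_0+\dots+\eta_i)\le200\eta_0.$$
For $i=0$ this follows from Lemma~\ref{lem:spread}(b). If it holds for $i$, then $\alpha_iN$ lies in $\mathcal B$ and is $0.4$-spread. So \eqref{eq:round} and Lemma~\ref{lem:spread}(b) give
$$\av{N_{i+1}-\alpha_iN}\le1.001\cdot0.98\,\eta_i\le\eta_{i+1},\qquad\|N_{i+1}-\alpha_iN\|_\infty\le2.002L^2\eta_0.$$
The first bound yields $\av{E_{i+1}}\le\eta_{i+1}$ and $|\alpha_{i+1}-\alpha_i|\le2\eta_{i+1}$. The second yields $\|N_{i+1}-N\|_\infty\le\epsilon$. After $O(L)$ rounds, $\eta_i\le n^{-C_1}$.
\end{proof}

\subsection{Reusing samples}

So far, each additional bit of precision has cost new samples. We now show that a fixed collection of batches can be reused forever. The reason is that a product of $O(L)$ independent random linear maps, each of which contracts every fixed vector in mean square, is likely to contract all vectors at once.

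Let $C_1\ge10$, to be chosen below. Take $R=O(L)$ fresh batches, where $n^2\,0.95^{R/2}\le1/4$. Eve decides once, using $N^\sharp$, which of their pairs to accept.

\emph{Step 1: the supports.} The filters of these pairs have at most $n^3$ nonzero taps in total. Each tap has modulus at most $3n^{-4}$ with probability at most $9n^{-7}$. So, with probability $1-O(n^{-4})$, all taps exceed $3n^{-4}$ and all filters satisfy $\|\widehat h\|_\infty\le L$. For an accepted pair, the decomposition \eqref{eq:v} at $N^\sharp$ then has $\|u\|_\infty\le\|h'\|_2\|\xi\|_2\le n^{-4}$. Hence Eve finds the true support as $S=\{t:|v_t|>n^{-4}\}$.

From now on she evaluates \eqref{eq:g} with these acceptance decisions, with $\widetilde S=S$, and without clipping. Let $G_i(N')$ be the resulting mean of $G$ over batch $i$. A \emph{sweep} performs the updates
$$N'\leftarrow N'+\tfrac12G_i(N'),\qquad i=1,\dots,R.$$
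Eve starts from $N^\sharp$ and repeats sweeps.

\emph{Step 2: the linearized sweep.} Let $G_i^\circ(E)$ be the mean of $G^\circ(E)$ over batch $i$, formed with $N^\sharp$. Let $\Pi$ be the orthogonal projection onto $N^\perp$. Define independent random linear maps of $N^\perp$ by
$$K_iE=E-\tfrac12\Pi G_i^\circ(E).$$
By Lemma~\ref{lem:linear} and the choice of batch size, $\Ex\av{K_iE}^2\le0.95\av E^2$ for each fixed $E$. Summing over an orthonormal basis of $N^\perp$ gives $\Ex\|K_k\cdots K_i\|^2\le n^2\,0.95^{k-i+1}$. By Markov's inequality, with probability at least $1-R^2/n^2$,
\begin{equation}\label{eq:products}
\|K_k\cdots K_i\|\le n^2\quad\text{for all }i\le k,\qquad\|K_R\cdots K_1\|\le\tfrac14.
\end{equation}
The rest of the argument is deterministic.

\emph{Step 3: the nonlinear sweep.} Consider any $N'=\alpha N-E'$ in the ball $\av{N'-N^\sharp}\le n^{-C_1/2}$. Then $\av{E'}$ and $|\alpha-\alpha^\sharp|$ are at most $2n^{-C_1/2}$. By \eqref{eq:v}, an accepted pair gives exactly
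$$g=P\big(\widehat{u_{S^c}}\odot w'\odot\overline{\widehat{h'}}\big)+P\big(\widehat{u_{S^c}}\odot w'\odot\overline{\widehat{u_S}}\big).$$
Acceptance ensures that $1/n\le|w_j'|\le n$ throughout the ball. The first term is therefore a linear map applied to $E'$, and both the norm of this map and its Lipschitz constant in $(w',\alpha)$ are at most a fixed power of $n$. At $N'=N^\sharp$ this map is $g^\circ$. The second term is at most a fixed power of $n$ times $\av{E'}^2$. So there is an absolute constant $C_2$, independent of $C_1$, with
$$\av{G_i(N')}\le n^{C_2}\av{E'},\qquad\av{G_i(N')-G_i^\circ(E')}\le n^{C_2-C_1/2}\av{E'}.$$

Choose $C_1=2C_2+10$. Since $E'=-\Pi N'$, the errors within a sweep satisfy
$$E^{(i)}=K_iE^{(i-1)}+\Delta_i,\qquad\av{\Delta_i}\le n^{-5}\av{E^{(i-1)}},$$
as long as the iterates stay in the ball. Unrolling this recursion and using \eqref{eq:products}, we obtain inductively $\av{E^{(i)}}\le2n^2\av{E^{(0)}}$, and then
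$$\av{E^{(R)}}\le\big(\tfrac14+R\cdot n^2\cdot n^{-5}\cdot2n^2\big)\av{E^{(0)}}\le\tfrac12\av{E^{(0)}}.$$
The total length of all steps in all sweeps is thus at most $4Rn^{C_2+2-C_1}<n^{-C_1/2}$. By induction, the iterates never leave the ball. They converge to a multiple $\alpha_\infty N$ with $|\alpha_\infty-1|\le1/2$. After $k$ sweeps, their distance from it is at most $2^{-k}n^{-C_1/2}$. The inverse Fourier transform of this iterate is the matrix $Q_k$ of the theorem.

\emph{Step 4: accounting.} Including the draw of the key, the failure probability is at most $1/n+R^2/n^2+O(n^{-4})\le2/n$. The number of pairs is $\Ot(n)$.

Evaluating and accumulating $G$ costs $O(ms+m\log m)$ operations per pair, and $\calR$ and $\Pi_{\mathcal B}$ cost $\Ot(mn)$. In our uses of Lemma~\ref{lem:spectral}, we have $\|X_1-qq^*/d\|\le0.1$. Hence $\lceil L^3\rceil$ power iterations from a Gaussian starting vector find the leading eigenpair with negligible error w.o.p. One multiplication by $X_1$ or $X_2$ costs $\Ot(ns)$ for each of the $m$ rows, and $\Ot(nm)$ for each of the $O(L)$ values of $d$ in Section~\ref{sec:phases}. The initialization and each sweep therefore cost $\Ot(mns)$ operations. This proves Theorem~\ref{th:main}.\hfill$\square$

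\section{Proof of Theorem \ref{th:universal}}\label{sec:universal}

For a general filter, the phases of the rows may be impossible to learn. We show that Eve can decrypt without them. In this section the key is again random.

Put $\nu_j=|\widehat h_j|^2/\|h\|_2^2$, so that $0\le\nu_j\le\mu$ and $\sum_j\nu_j=m$. Eve's only use of $\calD$ is through the numbers $\bar\nu_j=\Ex\nu_j$. Let
$$J=\{j:\bar\nu_j\ge\delta/4\},\qquad\epsilon=\delta/(sL^{C'}),$$
where $C'$ is a large constant. For $C\ge2C'$, the assumption on $m$ gives $n^{-1/2}\le\sqrt{\mu/m}\le\epsilon$. In particular, $\sum_j(\nu_j/m)^2\le\epsilon^2$.

Fix $h$, and let $U_j$ be independent centered variables with $|U_j|\lesssim1$ w.o.p. Truncation and Hoeffding's inequality give
\begin{equation}\label{eq:flat}
\frac1m\sum_j\nu_jU_j=\Ot(\epsilon)\quad\text{w.o.p.}
\end{equation}

\emph{Step 1: learning the rows in $J$.} Eve removes the scale of the filter by forming
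$$Y_j=\frac{|\widehat y_j|^2}{\av{\widehat y}^2}=\frac{\nu_j|q_j^*x|^2}{D(x)},\qquad D(x)=\frac1m\sum_i\nu_i|q_i^*x|^2.$$
Note that $\sum_jY_j=m$. For fixed $x$ and $h$, applying \eqref{eq:flat} to the independent rows of the key gives $D(x)=1+\Ot(\epsilon)$ w.o.p. Writing $x'=x-x_ae_a$, we also have
\begin{equation}\label{eq:flip}
|q_i^*x|^2-|q_i^*x^{(a)}|^2=4\operatorname{Re}\big(x_aN_{ia}\overline{q_i^*x'}\big).
\end{equation}
The variables $N_{ia}\overline{q_i^*x'}$ are independent and centered. So \eqref{eq:flat} gives $|D(x)-D(x^{(a)})|\lesssim\epsilon|x_a|$ w.o.p. Consequently, outside a negligible set of keys, (K1) holds and both estimates on $D$ hold w.o.p. over $(x,h)$.

Fix such a key and $j\in J$. Put $Z=Y_j/\bar\nu_j$. Then $Z\lesssim\mu/\delta$ w.o.p., and $\Ex[Z\mid x]=|q_j^*x|^2+f(x)$ with
$$f(x)=\Ex_h\Big[\frac{\nu_j}{\bar\nu_j}\,|q_j^*x|^2\Big(\frac1{D(x)}-1\Big)\Big].$$
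The weight $\nu_j/\bar\nu_j$ has mean one. The estimates on $D$, together with \eqref{eq:flip} for $i=j$, therefore give w.o.p.
$$|f(x)|\lesssim\epsilon,\qquad|f(x)-f(x^{(a)})|\lesssim\epsilon(|x_a|+1/n).$$
The exceptional filters contribute negligibly, because $Y_j\le m$.

Lemma~\ref{lem:rows} now applies with $K=\mu/\delta$. It needs $2\lceil n\mu/(\delta\epsilon^2)\rceil\le M$ pairs, and the same pairs serve all rows. Eve obtains, w.o.p., vectors with
\begin{equation}\label{eq:outer}
\|\widetilde q_j\widetilde q_j^{\,*}-q_jq_j^*\|_\infty\lesssim\epsilon\qquad\text{for all }j\in J.
\end{equation}

\emph{Step 2: decrypting.} Now let $\nu_j$ and $Y_j$ refer to the new ciphertext, and write $x=x^\star$. The number $\rho=\frac1m\sum_{j\in J}\nu_j\le1$ satisfies $\Ex(1-\rho)\le\delta/4$. Hence $\rho\ge1/2$ with probability at least $1-\delta/2$. Eve computes
$$W=\frac1m\sum_{j\in J}Y_j\big(\widetilde q_j\widetilde q_j^{\,*}-I\big).$$
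By \eqref{eq:outer}, $\sum_jY_j=m$ and $D(x)=1+\Ot(\epsilon)$, this matrix is w.o.p. entrywise within $\Ot(\epsilon)$ of
$$\frac1m\sum_{j\in J}\nu_j|q_j^*x|^2(q_jq_j^*-I).$$
The set $J$, the plaintext and the filter are independent of the key. A standard complex Gaussian vector $q$ satisfies $\Ex[|q^*x|^2(qq^*-I)]=xx^*$. So \eqref{eq:flat} gives, w.o.p.,
$$\|W-\rho\,xx^*\|_\infty\le\Ot(\epsilon)\le\tau:=\frac\delta{20s},$$
provided $C'$ is large.

Eve sets all entries of $W$ of modulus at most $\tau$ to zero. This removes every entry outside the $s\times s$ block that supports $xx^*$, and leaves an error of at most $2\tau$ in each entry of that block. The result is within $2s\tau=\delta/10$ of $\rho\,xx^*$ in operator norm. If $\rho\ge1/2$, its leading eigenvalue is therefore at least $0.4$. Projecting the eigenvalue equation onto $x^\perp$ shows that the leading unit eigenvector $\widetilde x$ has a component of norm at most $\delta/4$ orthogonal to $x$. Hence $\min_{|\theta|=1}\|\widetilde x-\theta x\|_2\le\delta$. Since $\delta\ge n^{-1/2}$, the negligible failure probabilities add up to less than $\delta/2$. This proves Theorem~\ref{th:universal}.\hfill$\square$

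\section{Discussion}

The proofs explain why the earlier evidence for security does not carry over to Gaussian keys. The quadratic bound of \cite{bcs,finite} arises because some pair of coordinates never occurs together in a plaintext. But the rank-one matrix $q_jq_j^*$ of a Gaussian row can be estimated from a small fraction of its entries, as in matrix completion. A white covariance hides the phases of the rows from second moments. Sparsity, which Bob needs for decryption, exposes them again through the constant $\kappa>0$ in the fourth moments.

Our results are asymptotic and, like those of \cite{finite}, assume noise-free ciphertexts. We have not optimized the powers of $\log n$, and the theorems give no estimate for very small instances. They also do not cover keys with sparse rows, which are not covered by the correctness guarantees either.

Two questions remain open. The first is whether a specially designed filter distribution can resist efficient attacks when $m$ is large enough for Bob to decrypt but smaller than about $\sigma s^2$. The second is whether nearly linearly many ciphertexts suffice for an attack without known plaintexts.

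\section{Conclusion}

With a Gaussian key and the standard sparse filters, BCS withstands known-plaintext attacks only a polylogarithmic factor longer than linear compressive encryption. A passive adversary who never sees a plaintext twice recovers an equivalent key exactly, at a cost within logarithmic factors of the sender's own. For sufficiently sparse messages, no distribution of sparse filters prevents efficient approximate decryption. In these regimes the random filter does not remove the need to renew the key.

\end{document}
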